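# A Short Proof of the Inferential Theory for Within-Transform-PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duan, Pelger, and Xiong (2024) impute the missing entries of a large panel by removing two-way fixed effects and applying PCA to what remains. Their main result is that each imputed value is consistent at rate $\min(\sqrt N,\sqrt T)$ and asymptotically normal. This paper gives a short, self-contained proof of both statements for all three of their weighting schemes. One choice of basis for the estimated loading space gives an exact formula for the imputation error and removes the need for rotation matrices. To first order, the error consists of three sums of conditionally independent variables. The argument identifies the variance, bounds it away from zero, and does not use the additional limit conditions of the original theorem.

**Keywords:** Principal Components, Fixed Effects, Missing Data, Central Limit Theorem

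**JEL classification:** C14, C38, C55

## 1 Introduction

Counterfactual outcomes in a causal panel are missing entries of a matrix, so inference on them requires the distribution of an imputed entry. Duan, Pelger, and Xiong (2024), henceforth DPX, study this problem for a factor model with two-way fixed effects. The time effects are unrestricted, and missingness may depend on the loadings and on both fixed effects. Their Theorems 1 and 2 state that their estimator, Within-Transform-PCA (wi-PCA), is consistent and asymptotically normal.

The proof in DPX, which is the only one we know, is long. It has sixteen lemmas and imports further results from Bai (2003) and Xiong and Pelger (2023). It introduces a rotation matrix for each unit, derives limits for the eigenvalues and the rotation, and expands the loadings and the factors separately. It ends with nine terms whose joint distribution is needed. Normality of the common component is written out for one of the three weighting schemes.

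In this paper, we prove both theorems with six short lemmas, treating the three schemes together. The simplification has three sources.

First, the imputed value depends on the estimated loadings only through their column space. In a suitable basis of that space, the eigenvector equation already is the required expansion, and the regression step is an exact identity.

Second, after the cross-sectional mean is removed, the data are still conditionally independent over time in the model of Theorem 2. Removing the unit means changes the covariance matrix only at second order. We can therefore group the error by period and leave each period's quadratic form unexpanded.

Third, the coefficients of the resulting sums barely react to the observation pattern of any one unit other than the target. They concentrate around their conditional means, so we never need their limits. This makes Assumption 6 of DPX unnecessary.

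Our work draws on three lines of research. The first is the theory of large factor models. Bai and Ng (2020) simplify the fully observed case by working with matrix norms, while keeping rotation matrices. Xiong and Pelger (2023) introduce the PCA step used in wi-PCA. That demeaning merely recenters the loadings and factors is familiar from Bai (2009).

The second is eigenspace perturbation. Our choice of basis is a variant of the fixed-point description of invariant subspaces in Stewart (1973). First-order expansions underlie Abbe, Fan, Wang, and Zhong (2020), and Lei and Ross (2023) and Yan and Wainwright (2024) use them for other estimators on incomplete panels. Our removal of one period is an elementary form of the leave-one-out device in that literature.

The third is survey sampling, from which we take the idea of combining model and design randomness by successive conditioning (Rubin-Bleuer and Schiopu Kratina, 2005; Chen and Rao, 2007).

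Sections 2 and 3 describe the model and the estimator. Section 4 states the theorems, Section 5 discusses the variance, and Section 6 concludes. Appendix A contains the complete proofs.

## 2 Model Setup

### 2.1 Model

For units $j\le N$ and periods $s\le T$, let

$$Y_{js}=C_{js}+\epsilon_{js},\qquad C_{js}=\mu+\alpha_j+\xi_s+\Lambda_j^\top F_s,$$

where $\Lambda_j,F_s\in\mathbb R^k$ and $k$ is fixed and known. We reserve $(i,t)$ for the entry to be imputed and write $\delta=\min(N,T)$. Limits are taken as $\delta\to\infty$, with no restriction on $N/T$.

### 2.2 Observation Patterns

Let $W_{js}=1$ if $Y_{js}$ is observed and $W_{js}=0$ otherwise. Put $Q_{jl}=\{s:W_{js}=W_{ls}=1\}$, $\bar W_j=|Q_{jj}|/T$ and $\mathcal I=\sigma(\alpha,\Lambda,\xi)$.

**Assumption 1 (Observation Patterns).**

1. $(\alpha,\Lambda,\xi,W)$ is independent of $(F,\epsilon)$.
2. Given $\mathcal I$, the rows of $W$ are independent, and $p_{js}=\mathbb P(W_{js}=1\mid\mathcal I)\ge\eta$ for a constant $\eta>0$.
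3. For a constant $q\in(0,1/2]$, the event $\Omega=\{\sum_jW_{js}\ge qN\text{ and }|Q_{jl}|\ge qT\text{ for all }j,l,s\}$ has probability tending to one.
4. One of the following holds.
   - *Case 1:* The $p_{js}$ are known.
   - *Case 2:* $p_{js}=u_jv_s$, and $W_{js}$ and $W_{js'}$ are independent given $\mathcal I$ whenever $|s-s'|$ exceeds a fixed constant.
   - *Case 3:* The rows of $W$ are all non-increasing or all non-decreasing. The set of fully observed units is denoted by $\mathcal N_c$.

These are the conditions on $W$ in Assumptions 1 and 4 of DPX, in the form in which their proofs use them. We make two points explicit. DPX word independence pairwise but use it jointly, for example in their Lemmas 1 and 8. They also state $|Q_{jl}|\ge qT$ only for $j=l$ but use it for all pairs, for example in their Lemma 4. That bound is Assumption S1.2 of Xiong and Pelger (2023), and without some overlap the estimator is undefined.

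## 3 Within-Transform-PCA (wi-PCA)

For each $s$, let the weights $m_{js}$ sum to one over $j$. They are proportional to $W_{js}/p_{js}$ in Case 1, to $W_{js}/\bar W_j$ in Case 2, and to $1\{j\in\mathcal N_c\}$ in Case 3. With $\tilde\mu$ the mean of the observed entries, the first step computes

$$\tilde\xi_s=\sum_jm_{js}Y_{js}-\tilde\mu,\qquad \tilde\alpha_j=\frac1{|Q_{jj}|}\sum_{s\in Q_{jj}}(Y_{js}-\tilde\xi_s)-\tilde\mu,\qquad \dot Y_{js}=Y_{js}-\tilde\mu-\tilde\alpha_j-\tilde\xi_s .$$

The second step forms $\tilde\Sigma_{jl}=|Q_{jl}|^{-1}\sum_{s\in Q_{jl}}\dot Y_{js}\dot Y_{ls}$. The columns of $\tilde\Lambda/\sqrt N$ are orthonormal eigenvectors for the $k$ largest eigenvalues of $\tilde\Sigma$, and

$$\tilde F_t=\Big(\sum_jW_{jt}\tilde\Lambda_j\tilde\Lambda_j^\top\Big)^{-1}\sum_jW_{jt}\tilde\Lambda_j\dot Y_{jt},\qquad \tilde C_{it}=\tilde\mu+\tilde\alpha_i+\tilde\xi_t+\tilde\Lambda_i^\top\tilde F_t .$$

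## 4 Inferential Theory

### 4.1 Assumptions

Let $(\bar\alpha,\bar\Lambda)$ be the average of $(\alpha_j,\Lambda_j)$ over all units in Cases 1 and 2, and over $\mathcal N_c$ in Case 3.

**Assumption 2 (Factor Model).** There are a constant $M$ and positive definite matrices $\Sigma_F,\Sigma_\Lambda,\Sigma_{\Lambda,t}$ such that:

1. $\mathbb E\alpha_j^4$, $\mathbb E\|\Lambda_j\|^4$, $\mathbb E\|F_s\|^4$ and $\mathbb E\epsilon_{js}^8$ are at most $M$.
2. $N^{-1}\sum_j\Lambda_j\Lambda_j^\top\xrightarrow{p}\Sigma_\Lambda$, $N^{-1}\sum_jW_{jt}\Lambda_j\Lambda_j^\top\xrightarrow{p}\Sigma_{\Lambda,t}$, and $\bar\Lambda=O_p(\delta^{-1/2})$.
3. $\mathbb E\epsilon_{js}=0$ and $|\mathbb E\epsilon_{js}\epsilon_{ls}|\le\tau_{jl}$, where $\sum_l\tau_{jl}\le M$.
4. Given $W$, the sum over $s\in Q_{jl}$ of each of the following has second moment at most $MT$:
$$F_s,\qquad \epsilon_{js},\qquad F_sF_s^\top-\Sigma_F,\qquad F_s\epsilon_{js},\qquad \epsilon_{js}\epsilon_{ls}-\mathbb E\epsilon_{js}\epsilon_{ls}.$$

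Assumptions 2–4 of DPX imply Assumption 2. The bound on $\bar\Lambda$ follows from their Assumption 3.2, or in Case 3 from their Assumption 4. The five bounds in part 4 follow, in order, from their Assumptions 3.3(1), 2.3(b), 2.1, 2.4 and 2.3(e). As in their proofs, bounds that involve $Q_{jl}$ refer to a given observation pattern.

**Assumption 3 (Simplified Factor Model).** The $F_s$ are i.i.d. from a fixed distribution with mean zero and covariance $\Sigma_F$. The $\epsilon_{js}$ are i.i.d. with variance $\sigma_\epsilon^2>0$ and are independent of $F$.

For normality, DPX replace their Assumptions 2 and 3 by their Assumption 5, in which $\alpha_j$ and $\Lambda_j$ are also i.i.d. with mean zero. Together with their Assumptions 1 and 4, it implies our Assumptions 2 and 3. Non-degenerate variances are implicit there: a fully observed panel without noise is fitted exactly, so its error has no standard normal limit.

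### 4.2 Consistency Results

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2,*

$$\sqrt\delta\,\big((\tilde\mu+\tilde\alpha_i+\tilde\xi_t)-(\mu+\alpha_i+\xi_t)\big)=O_p(1),\qquad \sqrt\delta\,(\tilde C_{it}-C_{it})=O_p(1).$$

### 4.3 Asymptotic Normality

Let $\mathcal H=\sigma(\mathcal I,W_{i1},\dots,W_{iT},F_t)$ in Cases 1 and 2, and $\mathcal H=\sigma(\mathcal I,W,F_t)$ in Case 3.

**Theorem 2 (Asymptotic Normality).** *Under Assumptions 1, 2 and 3,*

$$\sqrt\delta\,\sigma_{C,it}^{-1}(\tilde C_{it}-C_{it})\xrightarrow{d}\mathcal N(0,1),\qquad \sigma_{C,it}^2=\frac\delta N\sigma_{C,it,1}^2+\frac\delta T\sigma_{C,it,2}^2 .$$

*Here $\sigma_{C,it,1}^2$ and $\sigma_{C,it,2}^2$ are the $\mathcal H$-measurable variables in (A.7). Each is $O_p(1)$ and at least $\sigma_\epsilon^2+o_p(1)$. The convergence also holds conditionally on $\mathcal H$, in probability.*

The proof shows that $\tilde C_{it}-C_{it}=S_1+S_2+S_3+o_p(\delta^{-1/2})$. The sum $S_1$ collects the errors of period $t$, and $S_2$ has one term for each other period. The sum $S_3$ has one term for the observation pattern of each other unit, and it vanishes in Case 3.

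## 5 Discussions

DPX leave $\sigma_{C,it,1}^2$ and $\sigma_{C,it,2}^2$ unspecified. Ours may depend on $(N,T)$. Whenever they converge in probability, the lower bound in Theorem 2 lets us substitute the limits. For a fully observed panel these limits are $\sigma_\epsilon^2(1+\Lambda_i^\top\Sigma_\Lambda^{-1}\Lambda_i)$ and $\sigma_\epsilon^2(1+F_t^\top\Sigma_F^{-1}F_t)$.

In general, the dependence on $(N,T)$ cannot be removed, even under Assumption 6 of DPX. Note first that the normalization is essentially unique. Suppose an $\mathcal H$-measurable $\sigma_*>0$ also gives a standard normal limit. Conditional convergence then implies $\mathbb E\exp(-\nu^2\sigma_{C,it}^2/2\sigma_*^2)\to e^{-\nu^2/2}$ for all $\nu$. The continuity theorem for Laplace transforms gives $\sigma_{C,it}/\sigma_*\xrightarrow{p}1$.

Now take Case 1 with $k=1$, $\xi=0$ and $N/T\to0$. Let $\alpha_j$ and $\Lambda_j$ be independent random signs, and let the factors and errors be standard normal. Only period $t$ has missing entries, with

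$$p_{jt}=\tfrac12+\tfrac14b_j\alpha_j\Lambda_j,$$

where $b_j=\pm1$ is a deterministic sequence whose averages $\bar b_N$ do not converge. The $p_{jt}$ are i.i.d. and independent of $\Lambda$, and $\alpha_j^2=\Lambda_j^2=1$. Hence all the limits in Assumption 6 of DPX exist. However, $p_{jt}^{-1}=\frac83-\frac43b_j\alpha_j\Lambda_j$, and (A.7) gives

$$\sigma_{C,it}^2=\frac{14}3+\frac1N\sum_j(p_{jt}^{-1}-1)(\alpha_j+\Lambda_jF_t)^2+o_p(1)=\frac{19+5F_t^2-8\bar b_NF_t}3+o_p(1),$$

which has no limit in probability.

## 6 Conclusion

The inferential theory of wi-PCA follows from one identity for the leading eigenspace, one identity for the regression step, and a central limit argument for conditionally independent sums. The same proof covers known probabilities, estimated probabilities and monotone patterns. It needs no condition on $N/T$ and no limit conditions beyond those used for consistency.

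## A Proofs

**Normalization.** Replace $(\alpha_j,\Lambda_j,\xi_s)$ by $(\alpha_j-\bar\alpha,\ \Lambda_j-\bar\Lambda,\ \xi_s+\bar\alpha+\bar\Lambda^\top F_s)$, keeping all $\sigma$-fields as originally defined. This leaves $Y$, $C$ and the two limits in Assumption 2.2 unchanged. It moves $\mu+\alpha_i+\xi_t$ by $\bar\Lambda^\top F_t=O_p(\delta^{-1/2})$. We may therefore work with the new parameters. Put

$$\vartheta_j=\binom{\alpha_j}{\Lambda_j},\qquad \kappa_j=1+\|\vartheta_j\|,\qquad \theta_s=\binom{a_s}{\lambda_s}=\sum_jm_{js}\vartheta_j .$$

Then $\kappa_i$ and $N^{-1}\sum_j\kappa_j^4$ are $O_p(1)$. In Cases 1 and 2 we have $\sum_j\vartheta_j=0$, and in Case 3 we have $\theta_s=0$ for all $s$.

**Notation.** The constant $M$ may change from line to line. Statements about the estimator and the weights $m_{js}$ are made on $\Omega$, and an inverse that does not exist is set to zero. The symbols $m_t,\epsilon_t,\dot Y_t$ denote cross-sections at time $t$. For a time series $b$, define

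$$w_{jls}=\frac{W_{js}W_{ls}}{\max(|Q_{jl}|,qT)}\le\frac1{qT},\qquad \langle b\rangle_{jl}=\sum_sw_{jls}b_s .$$

On $\Omega$, this is the average of $b$ over $Q_{jl}$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a vector or matrix $G$ with rows $G_1,\dots,G_N$, one further norm controls both the target row and the average row:

$$\|G\|_*^2=\|G_i\|^2+\frac1N\sum_j\|G_j\|^2 .$$

It satisfies $\|G\|\le\sqrt N\|G\|_*$ and $\|GG'\|_*\le\|G\|_*\|G'\|$.

Finally, $|\cdot|_r$ is the $L^r$ norm conditional on $\mathcal G=\sigma(\mathcal I,W)$. For $\mathcal G$-measurable $b$, Markov's inequality turns the entrywise bound $|G_j|_2\le\kappa_jb$ into $\|G\|_*=O_p(b)$. For an $N\times N$ matrix, it turns $|G_{jl}|_2\le\kappa_j\kappa_lb$ into $\|G\|_*=O_p(\sqrt N\,b)$.

### A.1 Proof of Theorem 1: Consistency

**Lemma 1.** *Under Assumptions 1 and 2, $0\le m_{js}\le M/N$ and*

$$\rho^2:=\delta^{-1}+\|\theta_t\|^2+T^{-1}\sum_s\|\theta_s\|^2=O_p(\delta^{-1}).$$

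*In Cases 1 and 2, put $m_j^\circ=W_{jt}/(Np_{jt})$ and $\theta_s^\circ=N^{-1}\sum_{j\ne i}(W_{js}/p_{js}-1)\vartheta_j$. In Case 3, put $m^\circ=m_t$ and $\theta_s^\circ=0$. Then*

$$\sqrt N\|m_t-m^\circ\|=o_p(1),\qquad \|\theta_t-\theta_t^\circ\|+T^{-1}\sum_s\|\theta_s-\theta_s^\circ\|=O_p(\delta^{-1}).$$

*Proof.* In Case 3, monotonicity gives $|\mathcal N_c|\ge qN$, and nothing else needs proof.

In Cases 1 and 2, take all expectations given $\mathcal I$. Let $d_j=0$ in Case 1 and $d_j=\bar W_j/\mathbb E\bar W_j-1$ in Case 2, so that $0\le1+d_j\le1/\eta$. Define

$$\omega_{js}=\frac{W_{js}}{p_{js}\max(1+d_j,q)},\qquad \bar\omega_s=\frac1N\sum_j\omega_{js},\qquad \chi_{js}=\omega_{js}-\frac{W_{js}}{p_{js}} .$$

On $\Omega$ we have $1+d_j\ge q$, and in Case 2 the ratio $p_{js}/\mathbb E\bar W_j$ does not depend on $j$. Thus $m_{js}=\omega_{js}/(N\bar\omega_s)$ on $\Omega$, with $\omega_{js}\le1/(\eta q)$ and $\bar\omega_s\ge\eta q$. This proves $m_{js}\le M/N$.

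For every $W$ we have $|\chi_{js}+d_jW_{js}/p_{js}|\le Md_j^2$. The finite range of dependence in Case 2 gives $\mathbb Ed_j^2+|\mathbb Ed_jW_{js}|\le M/T$. Hence $|\mathbb E\chi_{js}|+\mathbb E\chi_{js}^2\le M/T$. Since the rows are independent, any $\mathcal I$-measurable $b_j$ satisfy

$$\delta^2\,\mathbb E\Big\|\frac1N\sum_j\chi_{js}b_j\Big\|^2+N\,\mathbb E\Big\|\frac1N\sum_j\Big(\frac{W_{js}}{p_{js}}-1\Big)b_j\Big\|^2\le\frac MN\sum_j\|b_j\|^2 .$$

Let $n_s=N^{-1}\sum_j\omega_{js}\vartheta_j$. Take $b_j=\vartheta_j$ and $b_j=1$, and recall that $\sum_j\vartheta_j=0$. Uniformly in $s$, the conditional $L^2$ norm of $n_s-\theta_s^\circ$ is then $O_p(\delta^{-1})$, and those of $n_s$ and $\bar\omega_s-1$ are $O_p(\delta^{-1/2})$. On $\Omega$ we have $\theta_s=n_s/\bar\omega_s$, so

$$\|\theta_s\|\le M\|n_s\|,\qquad \|\theta_s-n_s\|\le M\|n_s\|\,|\bar\omega_s-1|,\qquad N|m_{jt}-m_j^\circ|\le M(|\chi_{jt}|+|\bar\omega_t-1|).$$

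The remaining claims follow from the Cauchy–Schwarz and Markov inequalities. □

Next, define

$$Z_{js}=\Lambda_j^\top F_s+\epsilon_{js},\qquad g_s=a_s+\lambda_s^\top F_s+m_s^\top\epsilon_s,\qquad X_{js}=Z_{js}-g_s .$$

The first step of wi-PCA gives $\tilde\mu+\tilde\xi_s=\mu+\xi_s+g_s$ and $\tilde\alpha_j=\alpha_j+\langle X_j\rangle_{jj}$. Its error $\Delta_{js}=(\tilde\mu+\tilde\alpha_j+\tilde\xi_s)-(\mu+\alpha_j+\xi_s)$ therefore satisfies

$$\Delta_{js}=g_s+\langle X_j\rangle_{jj},\qquad \dot Y_{js}=Z_{js}-\Delta_{js}=X_{js}-\langle X_j\rangle_{jj}. \tag{A.1}$$

Let $E=\tilde\Sigma-\Lambda\Sigma_F\Lambda^\top$ and $\gamma_s=\|\theta_s\|+N^{-1/2}$. Note that $\gamma_t^2+T^{-1}\sum_s\gamma_s^2\le M\rho^2$ and $|Z_{js}|_4\le M\kappa_j$.

**Lemma 2.** *Under Assumptions 1 and 2, the bounds*

$$|g_s|_r\le M\gamma_s,\qquad |\langle X_j\rangle_{jl}|_r\le M\kappa_j\rho \tag{A.2}$$

*hold for $r=2$. With Assumption 3 they hold for $r=4$. In either case, $\|\Delta_t\|_*=O_p(\delta^{-1/2})$ and $\|E\|_*=O_p(\sqrt{N/\delta})$.*

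*Proof.* We have $|m_s^\top\epsilon_s|_r\le M/\sqrt N$ and $|\langle Z_j\rangle_{jl}|_r\le M\kappa_j/\sqrt T$. For $r=2$ this follows from Assumptions 2.3 and 2.4. For $r=4$ it follows by expanding the fourth power of a sum of independent centered variables. Minkowski's inequality now gives (A.2). By (A.1), $|\Delta_{jt}|_2\le M\kappa_j\rho$, which bounds $\|\Delta_t\|_*$.

Write $E=E'+E''$ with $E'_{jl}=\langle Z_jZ_l\rangle_{jl}-\Lambda_j^\top\Sigma_F\Lambda_l$. Assumptions 2.3 and 2.4 give $|E'_{jl}|_2\le M\kappa_j\kappa_l/\sqrt T+\tau_{jl}$ and $\sum_l\tau_{jl}^2\le M$. Hence $\|E'\|_*^2=O_p(N/T+1)$.

Let $\hat Z_j$ and $\hat\Delta_j$ be the root mean squares of $Z_{js}$ and $\Delta_{js}$ over all $s$. Then $|\hat Z_j|_2\le M\kappa_j$ and $|\hat\Delta_j|_2\le M\kappa_j\rho$. By (A.1) and Cauchy–Schwarz,

$$q\,|E''_{jl}|\le\hat\Delta_j\hat Z_l+\hat Z_j\hat\Delta_l+\hat\Delta_j\hat\Delta_l .$$

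Hence $\|E''\|_*\le M\sqrt N\|\hat\Delta\|_*(\|\hat Z\|_*+\|\hat\Delta\|_*)=O_p(\sqrt{N/\delta})$. □

The next lemma is all we need about PCA. Let $\Gamma=\Lambda(\Lambda^\top\Lambda)^{-1}\Sigma_F^{-1}$, so that $\|\Gamma\|=O_p(N^{-1/2})$.

**Lemma 3.** *Under Assumptions 1 and 2, with probability tending to one, the column space of $\tilde\Lambda$ has a basis $L\in\mathbb R^{N\times k}$ such that*

$$\|L-\Lambda\|_*=O_p(\delta^{-1/2}),\qquad \|L-\Lambda-E\Gamma\|_*=O_p(\delta^{-1}).$$

*Proof.* Let $U=\tilde\Lambda/\sqrt N$, so that $\tilde\Sigma U=UD$ with $D$ diagonal. By Weyl's inequality, the ordered eigenvalues of $\tilde\Sigma$ and $\Lambda\Sigma_F\Lambda^\top$ differ by at most $\|E\|=o_p(N)$. With probability tending to one, all eigenvalues of $D$ and of

$$(U^\top\Lambda)\Sigma_F(\Lambda^\top U)=D-U^\top EU$$

therefore exceed $N/M$. Thus $D$ and $\Lambda^\top U$ are invertible, and $\|(\Lambda^\top U)^{-1}\|=O_p(N^{-1/2})$. Choose the basis

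$$L=UD(\Sigma_F\Lambda^\top U)^{-1}=\tilde\Sigma U(\Lambda^\top U)^{-1}\Sigma_F^{-1}=\Lambda+E\,U(\Lambda^\top U)^{-1}\Sigma_F^{-1}. \tag{A.3}$$

The first bound follows from Lemma 2. The matrix $U(\Lambda^\top U)^{-1}$ is unchanged when $U$ is replaced by another basis of the same space. The first bound therefore gives, in spectral norm,

$$U(\Lambda^\top U)^{-1}=L(\Lambda^\top L)^{-1}=\Lambda(\Lambda^\top\Lambda)^{-1}+O_p\big((N\delta)^{-1/2}\big).$$

Substituting this into (A.3) gives the second bound. □

**Proof of Theorem 1.** The first claim is $\Delta_{it}=O_p(\delta^{-1/2})$, which is contained in Lemma 2. For the second, let $P=\operatorname{diag}(W_{1t},\dots,W_{Nt})$ and

$$\hat\beta=(L^\top PL/N)^{-1}L_i,\qquad \hat h=PL\hat\beta/N,\qquad z=\Delta_t+(L-\Lambda)F_t .$$

Regression predictions do not depend on the basis of the regressors, so $\tilde\Lambda_i^\top\tilde F_t=\hat h^\top\dot Y_t$. Since $\dot Y_t=LF_t+\epsilon_t-z$ and $\hat h^\top L=L_i^\top$, we obtain the exact identity

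$$\tilde C_{it}-C_{it}=z_i-\hat h^\top z+\hat\beta^\top\frac{\Lambda^\top P\epsilon_t}N+\hat\beta^\top\frac{(L-\Lambda)^\top P\epsilon_t}N. \tag{A.4}$$

Put $\beta=\Sigma_{\Lambda,t}^{-1}\Lambda_i$ and $h=P\Lambda\beta/N$. Both $\beta$ and $\sqrt N\|h\|$ are $O_p(1)$. Lemmas 2 and 3 and Assumptions 2.2 and 2.3 give

$$\hat\beta-\beta=o_p(1),\quad \sqrt N\|\hat h-h\|=o_p(1),\quad \|z\|_*=O_p(\delta^{-1/2}),\quad \Lambda^\top P\epsilon_t/N=O_p(N^{-1/2}). \tag{A.5}$$

By Cauchy–Schwarz, every term in (A.4) is $O_p(\delta^{-1/2})$. □

### A.2 Proof of Theorem 2: Asymptotic Normality

Assumptions 1–3 hold from now on. We first write $E$ and $\Delta_t$ as sums over periods.

**Lemma 4.** *Define*

$$E^\circ_{jl}=\sum_{s\ne t}w_{jls}\big\{Z_{js}Z_{ls}-\Lambda_j^\top\Sigma_F\Lambda_l-\lambda_s^\top\Sigma_F(\Lambda_j+\Lambda_l)\big\},\qquad \Delta_j^\circ=g_t+\sum_{s\ne t}w_{jjs}(Z_{js}-a_s).$$

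*Then $\|E-E^\circ\|_*=O_p(\sqrt N/\delta)$ and $\|\Delta_t-\Delta^\circ\|_*=O_p(\delta^{-1})$.*

*Proof.* Call a term negligible if its $|\cdot|_2$ norm is at most $M\kappa_j\kappa_l\rho^2$, and recall that $\rho^2\ge1/\delta$. By (A.1),

$$\begin{aligned}\tilde\Sigma_{jl}={}&\langle Z_jZ_l\rangle_{jl}-\langle g(Z_j+Z_l)\rangle_{jl}\\&+\langle g^2\rangle_{jl}-\langle X_j\rangle_{jj}\langle X_l\rangle_{jl}-\langle X_j\rangle_{jl}\langle X_l\rangle_{ll}+\langle X_j\rangle_{jj}\langle X_l\rangle_{ll}.\end{aligned}$$

The second line is negligible by (A.2) with $r=4$.

Given $\mathcal G$, the variables $g_sZ_{js}$ are independent over $s$. They have mean $\lambda_s^\top\Sigma_F\Lambda_j+\sigma_\epsilon^2m_{js}$ and satisfy $|g_sZ_{js}|_2\le M\gamma_s\kappa_j$. Replacing them by $\lambda_s^\top\Sigma_F\Lambda_j$ changes their average by at most $M\kappa_j\rho/\sqrt T+M/N$ in $|\cdot|_2$, which is negligible. The same holds for $g_sZ_{ls}$. Dropping the summand $s=t$ then costs at most $M\kappa_j\kappa_l(1+\rho)/T$, which is also negligible. This proves the first claim.

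Likewise, the $g_s-a_s$ are conditionally independent and centered, so $|\langle g-a\rangle_{jj}|_2\le M\rho/\sqrt T$. Dropping the summand $s=t$ from $\langle Z_j-a\rangle_{jj}$ gives $|\Delta_{jt}-\Delta_j^\circ|_2\le M\kappa_j\rho^2$. □

Let $e_i$ be the $i$-th unit vector and $\mathbf 1$ the vector of ones. Put

$$x=e_i-h,\qquad y=\Gamma F_t,\qquad \psi=h+(\mathbf 1^\top x)\,m^\circ .$$

Below, $K$ denotes an $\mathcal H$-measurable $O_p(1)$ variable that may change from line to line and does not depend on the running indices. The definitions give

$$|h_j|+|y_j|+|\psi_j|\le K\kappa_j/N,\qquad \sum_j(|x_j|+|y_j|)\kappa_j\le K. \tag{A.6}$$

Define $S_1=\psi^\top\epsilon_t$ and $S_2=\sum_{s\ne t}\zeta_s$, where

$$\zeta_s=\sum_jx_jw_{jjs}Z_{js}+\sum_{j,l}x_jy_lw_{jls}\big(Z_{js}Z_{ls}-\mathbb E[Z_{js}Z_{ls}\mid\mathcal G]\big).$$

Given $\mathcal G_t=\sigma(\mathcal G,F_t)$, the $N+T-1$ variables $\psi_j\epsilon_{jt}$ and $\zeta_s$ are independent and centered. Finally, define

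$$c_t=(\mathbf 1^\top x)\binom1{F_t},\qquad c_s=-\binom{\sum_jx_jw_{jjs}}{\Sigma_F\sum_{j,l}x_jy_lw_{jls}(\Lambda_j+\Lambda_l)}\quad(s\ne t).$$

**Lemma 5.** $\tilde C_{it}-C_{it}=S_1+S_2+\sum_sc_s^\top\theta_s+o_p(\delta^{-1/2})$.

*Proof.* Lemmas 3 and 4 give $\|L-\Lambda-E^\circ\Gamma\|_*=O_p(\delta^{-1})$. Because $E^\circ$ omits period $t$, the vector $\epsilon_t$ is independent of $(\mathcal G,E^\circ)$. Given these, $(E^\circ\Gamma)^\top P\epsilon_t/N$ has second moment at most $\sigma_\epsilon^2\|E^\circ\Gamma\|_*^2/N=O_p(\delta^{-2})$. The last term of (A.4) is therefore $O_p(\delta^{-1})$.

By (A.5) and Lemma 4, identity (A.4) now becomes

$$\tilde C_{it}-C_{it}=x^\top(\Delta^\circ+E^\circ y)+h^\top\epsilon_t+o_p(\delta^{-1/2}).$$

After inserting the definitions of $\Delta^\circ$, $g_t$ and $E^\circ$, the leading part equals

$$S_1+S_2+\sum_sc_s^\top\theta_s+(\mathbf 1^\top x)(m_t-m^\circ)^\top\epsilon_t+\sigma_\epsilon^2\sum_jx_jy_j\sum_{s\ne t}w_{jjs}.$$

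The fourth term is $o_p(N^{-1/2})$ by Lemma 1, and the fifth is $O_p(N^{-1})$ by (A.6). □

Let $V_1=N\operatorname{Var}(S_1\mid\mathcal G_t)$ and $V_2=T\operatorname{Var}(S_2\mid\mathcal G_t)$. We use the Efron–Stein inequality in the following form (Boucheron, Lugosi, and Massart, 2013, Corollary 3.2). If a function of independent variables changes by at most $b_n$ when its $n$-th argument changes, then its variance is at most $\sum_nb_n^2$.

**Lemma 6.** *Let $\phi$ be $V_1$, $V_2$, a coordinate of $c_t$, or a coordinate of $Tc_s$ with $s\ne t$. Then $|\phi|\le K$ and $\operatorname{Var}(\phi\mid\mathcal H)\le K/N$. Moreover, $V_1$ and $V_2$ are at least $\sigma_\epsilon^2+o_p(1)$.*

*Proof.* We have $V_1=N\sigma_\epsilon^2\|\psi\|^2$ and $V_2=T^{-1}\sum_{s\ne t}\mathbb E[(T\zeta_s)^2\mid\mathcal G_t]$. By (A.6) and $w_{jls}\le1/(qT)$, each of these conditional second moments is at most $K$, and $|\phi|\le K$.

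In Case 3, $\phi$ is $\mathcal H$-measurable. In Cases 1 and 2, the bounds just used hold for every $W$, and the rows other than $i$ are independent given $\mathcal H$. Change one row $n\ne i$. This leaves $y$ fixed, affects $x_j$ and $m_j^\circ$ only for $j=n$, and affects $w_{jls}$ only if $n\in\{j,l\}$.

Since $|x_n|+|y_n|\le K\kappa_n/N$, the affected terms of $c_t$, $Tc_s$ and $T\zeta_s$ have total size at most $K\kappa_n^2/N$. For $T\zeta_s$, size means the $L^2$ norm given $\mathcal G_t$. Also, $|\psi_n|\le K\kappa_n/N$, and every other $\psi_j$ moves by at most $K\kappa_n/N^2$. Thus each $\phi$ moves by at most $K\kappa_n^2/N$. The Efron–Stein inequality gives $\operatorname{Var}(\phi\mid\mathcal H)\le KN^{-2}\sum_n\kappa_n^4\le K/N$.

For the lower bounds, note that $\mathbf 1^\top x=1-\mathbf 1^\top h$, and that $\mathbf 1^\top m^\circ=1+o_p(1)$ by Lemma 1. Hence

$$\operatorname{Cov}\Big(S_1,\sum_j\epsilon_{jt}\,\Big|\,\mathcal G_t\Big)=\sigma_\epsilon^2\,\mathbf 1^\top\psi=\sigma_\epsilon^2+o_p(1).$$

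Since $\mathbb EF_s=0$, (A.6) also gives

$$\operatorname{Cov}\Big(S_2,\sum_{s\ne t}\epsilon_{is}\,\Big|\,\mathcal G_t\Big)=x_i\big(\sigma_\epsilon^2+y_i\mathbb E\epsilon_{11}^3\big)\sum_{s\ne t}w_{iis}=\sigma_\epsilon^2+o_p(1).$$

By Cauchy–Schwarz, the squares of these covariances are at most $\sigma_\epsilon^2V_1$ and $\sigma_\epsilon^2V_2$. □

**Proof of Theorem 2.**

*Step 1 – The third sum and the variance.* Let $\bar c_s=\mathbb E[c_s\mid\mathcal H]$ and $S_3=\sum_s\bar c_s^\top\theta_s^\circ$. By Cauchy–Schwarz and Lemma 6,

$$\Big|\sum_s(c_s-\bar c_s)^\top\theta_s\Big|\le\rho\,\Big(\|c_t-\bar c_t\|^2+\frac1T\sum_{s\ne t}\|Tc_s-T\bar c_s\|^2\Big)^{1/2}=O_p(\delta^{-1}).$$

Lemmas 1 and 6 also give $\sum_s\bar c_s^\top(\theta_s-\theta_s^\circ)=O_p(\delta^{-1})$. By Lemma 5,

$$\tilde C_{it}-C_{it}=S_1+S_2+S_3+o_p(\delta^{-1/2}).$$

In Case 3, $S_3=0$. In Cases 1 and 2,

$$S_3=\sum_{j\ne i}S_{3j},\qquad S_{3j}=\frac1N\sum_s\Big(\frac{W_{js}}{p_{js}}-1\Big)\bar c_s^\top\vartheta_j .$$

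Given $\mathcal H$, the $S_{3j}$ are independent and centered, and $|S_{3j}|\le K\kappa_j/N$. Define

$$\sigma_{C,it,1}^2=\mathbb E[V_1+NS_3^2\mid\mathcal H],\qquad \sigma_{C,it,2}^2=\mathbb E[V_2\mid\mathcal H]. \tag{A.7}$$

By Lemma 6, both are at most $K$ and at least $\sigma_\epsilon^2+o_p(1)$. Since $\delta/N+\delta/T\ge1$, the event $\{\sigma_{C,it}^2\ge\sigma_\epsilon^2/2\}\in\mathcal H$ has probability tending to one. We work on this event, fix $\nu\in\mathbb R$, and put $b=\nu\sqrt\delta/\sigma_{C,it}$. Then $|b|\le M\sqrt\delta$.

*Step 2 – The Lindeberg bound.* Independent centered variables $U_n$ with finite variances satisfy

$$\Big|\mathbb Ee^{\mathrm i\sum_nU_n}-e^{-\sum_n\mathbb EU_n^2/2}\Big|\le\sum_n\Big\{\mathbb E\min(U_n^2,|U_n|^3)+(\mathbb EU_n^2)^2\Big\}. \tag{A.8}$$

This standard bound follows by comparing the $n$-th factor of each product with $1-\mathbb EU_n^2/2$. We apply it to $b(S_1+S_2)$ given $\mathcal G_t$, and to $bS_3$ given $\mathcal H$.

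The variables $b\psi_j\epsilon_{jt}$ and $bS_{3j}$ have conditional $L^3$ norms at most $K\kappa_j/\sqrt N$. They contribute at most $K/\sqrt N$ to the right side of (A.8).

For the $\zeta_s$, let $\pi$ be the probability vector proportional to $(|x_j|+|y_j|)_j$. By (A.6),

$$|b\zeta_s|\le\frac{KR_s}{\sqrt T},\qquad R_s=1+\|F_s\|^2+\Big(\sum_j\pi_j|\epsilon_{js}|\Big)^2 .$$

The variables $R_s^2$ are uniformly integrable over $s$, $N$ and deterministic $\pi$. Indeed, $\|F_s\|^4$ has a fixed integrable law, and $\mathbb E(\sum_j\pi_j|\epsilon_{js}|)^8\le M$. Since $\pi$ is fixed given $\mathcal G_t$, the $b\zeta_s$ contribute at most

$$K\sup_{s,\pi}\mathbb E\big[R_s^2\min(1,R_s/\sqrt T)\big]+K/T=o_p(1).$$

*Step 3 – Conditioning twice.* Step 2 gives the first equality below, and Lemma 6 gives the second:

$$\mathbb E\big[e^{\mathrm ib(S_1+S_2)}\mid\mathcal G_t\big]=e^{-b^2(V_1/N+V_2/T)/2}+o_p(1)=e^{-b^2\mathbb E[V_1/N+V_2/T\mid\mathcal H]/2}+o_p(1).$$

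Multiply by $e^{\mathrm ibS_3}$, which is $\mathcal G_t$-measurable, and take expectations given $\mathcal H$. The remainder is bounded, so its conditional expectation is again $o_p(1)$. Applying Step 2 to $bS_3$ and using (A.7), we get

$$\mathbb E\big[e^{\mathrm ib(S_1+S_2+S_3)}\mid\mathcal H\big]=e^{-b^2\sigma_{C,it}^2/(2\delta)}+o_p(1)=e^{-\nu^2/2}+o_p(1).$$

By Step 1, the same holds with $\tilde C_{it}-C_{it}$ in place of $S_1+S_2+S_3$. This is the conditional claim. Taking expectations and applying Lévy's continuity theorem gives the unconditional one. □
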